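# Graph-Informed GANs: A Short Proof of Infimal Subadditivity for Interpolative Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Birmpa and Hall that $(f,\Gamma)$-divergences are infimally subadditive on Bayesian networks. Two elementary bounds on the variational objective show that the global and the family-level minimization problems both have value zero. The proof needs no data-processing inequality and no auxiliary distributions. It gives equality without the original restriction $L_i\le L$, for every model class containing the target. An appendix treats degenerate discriminator classes, for which the discrepancy can be negative.

**Keywords:** generative adversarial networks, Bayesian networks, $(f,\Gamma)$-divergences, infimal subadditivity

## 1 Introduction

A generative adversarial network (GAN) fits a model $P$ to a target distribution $Q$ by minimizing a discrepancy that a discriminator estimates from samples (Goodfellow et al., 2014). Confining the discriminator to a function class $\Gamma$ leads to the $(f,\Gamma)$-divergences of Birrell et al. (2022), which lie between $f$-divergences and integral probability metrics (IPMs).

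Suppose that $Q$ factorizes over a directed acyclic graph (DAG) $G$ with $n$ vertices. One may then assign a separate discriminator to each *family* $F_i$, consisting of vertex $i$ and its parents. In support of this design, Birmpa and Hall (2026, Theorem 5.3) compare a global $(f,\Gamma)$-divergence $\delta$ with local ones $\delta_i$:

$$
\inf_{P\in\mathcal M}\delta(Q,P)\;\le\;\inf_{P\in\mathcal M}\frac1n\sum_{i=1}^n\delta_i(Q_{F_i},P_{F_i}).\tag{1}
$$

Here $\mathcal M$ is either the set $\mathcal P(\mathcal X)$ of all distributions or the set $\mathcal P^G$ of those that factorize over $G$. Their hypothesis is that conditional expectation maps the global discriminator class, of scale $L$, into the local classes, of scales $L_i$. They obtain equality when every $L_i\le L$. Their proof builds a new joint distribution for each family, proves a data-processing inequality for it by Jensen's inequality, and treats the reverse inequality separately.

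We instead evaluate the two sides of (1). The global class contains nearly constant functions, and conditional expectation keeps them nearly constant. This makes all $n+1$ discrepancies nonnegative, and they vanish together at $P=Q$.

Section 2 credits the earlier ideas involved. Sections 3 and 4 fix notation and record the two bounds. Section 5 proves the theorem, and Section 6 discusses its scope. Appendix A, on degenerate classes, is not used in that proof.

## 2 Related work

Subadditivity for a fixed pair of Bayesian networks was proved for the squared Hellinger distance by Daskalakis and Pan (2017). Ding et al. (2021) extended it to other classical discrepancies and applied it to GANs. The infimal version (1) is due to Birmpa and Hall (2026), and we know of no later proof.

The closest antecedent of our argument is in their own paper. After Definition 5.2 they remark that the formulation over $\mathcal P(\mathcal X)$ is mathematically trivial, since $P=Q$ is a minimizer. The idea of evaluating at $Q$ is therefore theirs. They do not use it in their proof or verify it for the local classes, and it can fail for an arbitrary $\Gamma$ (Example A.2). Our contribution is to turn it into a proof of the whole theorem, including $\mathcal P^G$ and the equality, and to settle the degenerate cases.

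The analytic ingredients are standard. The functional $\Lambda_f^P$ below is, up to signs, the optimized certainty equivalent of Ben-Tal and Teboulle (2007), and Lemma 3.1 states two of its familiar properties. Birrell et al. (2022, Theorem 2.8 of the arXiv version) show that an $(f,\Gamma)$-divergence is at most the corresponding IPM, and is nonnegative when $\Gamma$ contains a constant. Liu et al. (2017) study minimizers of restricted adversarial objectives when the model contains the target. We prove everything that we need.

## 3 Variational discrepancies

Let $f:[0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and let $f^*(s)=\sup_{t\ge0}\{st-f(t)\}$. For probability distributions $P,Q$ on $\mathcal X$ and a bounded measurable function $\gamma$, put

$$
\Lambda_f^P[\gamma]=\inf_{\nu\in\mathbb R}\big\{\nu+E_P[f^*(\gamma-\nu)]\big\},
\qquad
H(\gamma;Q,P)=E_Q[\gamma]-\Lambda_f^P[\gamma].
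$$

A nonempty class $\Gamma$ of such functions defines the $(f,\Gamma)$-divergence

$$
\mathfrak D_f^\Gamma(Q\|P)=\sup_{\gamma\in\Gamma}H(\gamma;Q,P).
$$

We write $\Gamma^L=\{L\gamma:\gamma\in\Gamma\}$ and $\operatorname{osc}\gamma=\sup\gamma-\inf\gamma$.

**Lemma 3.1.** *For every bounded measurable $\gamma$, we have $E_P[\gamma]\le\Lambda_f^P[\gamma]\le\sup\gamma$.*

*Proof.* Taking $t=1$ gives $f^*(s)\ge s$, which is the first bound. For the second, let $a$ be the slope of a supporting line of $f$ at $1$, so that $f(t)\ge a(t-1)$. Then $f^*(s)\le a$ for all $s\le a$. Now take $\nu=\sup\gamma-a$. ∎

## 4 Bayesian network operators

Number the vertices of $G$ so that parents precede children. Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ and $F_i=\{i\}\cup\mathrm{Pa}(i)$. Fix a target $Q\in\mathcal P^G$, that is, $Q(dx)=\prod_jQ_{j\mid\mathrm{Pa}(j)}(dx_j)$.

As in Birmpa and Hall (2026), let $I_i$ be conditional expectation under $Q$ given the family $F_i$:

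$$
I_i[\gamma](x_{F_i})=\int\gamma(x)\prod_{j>i}Q_{j\mid\mathrm{Pa}(j)}(dx_j)\,Q_{U_i\mid\mathrm{Pa}(i)}(dx_{U_i}),
\qquad U_i=\{1,\dots,i-1\}\setminus\mathrm{Pa}(i).
$$

We identify functions on $\mathcal X_{F_i}$ with functions on $\mathcal X$ that depend only on $x_{F_i}$, and let $\Gamma_{F_i}$ consist of the members of $\Gamma$ of this kind. Given $L,L_1,\dots,L_n>0$, the local classes are $\Gamma_i=\Gamma_{F_i}^{L_i}$. The discrepancies in (1) are

$$
\delta=\mathfrak D_f^{\Gamma^L},\qquad \delta_i=\mathfrak D_f^{\Gamma_i},
$$

and the hypothesis of the theorem is

$$
I_i[\Gamma^L]\subset\Gamma_i\qquad\text{for all } i.\tag{C}
$$

## 5 Graph-informed objectives

We make explicit one property of the discriminator class:

$$
\inf_{\gamma\in\Gamma}\operatorname{osc}\gamma=0.\tag{S}
$$

Section 5.2 shows that it is automatic in the setting of Birmpa and Hall. Appendix A covers classes that lack it.

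### 5.1 Infimal subadditivity over a DAG

**Theorem 5.1.** *Let $G$ be any DAG, let $Q\in\mathcal P^G$, and let $L,L_1,\dots,L_n>0$. Assume* (C) *and* (S)*. Then, for every $\mathcal M\subset\mathcal P(\mathcal X)$ containing $Q$,*

$$
\inf_{P\in\mathcal M}\mathfrak D_f^{\Gamma^L}(Q\|P)
\;=\;0\;=\;
\inf_{P\in\mathcal M}\frac1n\sum_{i=1}^n\mathfrak D_f^{\Gamma_i}(Q_{F_i}\|P_{F_i}).
$$

*In particular,* (1) *holds with equality for $\mathcal M=\mathcal P(\mathcal X)$ and for $\mathcal M=\mathcal P^G$.*

*Proof.* By Lemma 3.1, for every bounded measurable $\gamma$ and every $P$,

$$
H(\gamma;Q,P)\ge-\operatorname{osc}\gamma,\qquad H(\gamma;Q,Q)\le0.\tag{2}
$$

Averaging does not increase oscillation. Hence, by (S) and (C), each of $\Gamma^L,\Gamma_1,\dots,\Gamma_n$ contains functions of arbitrarily small oscillation. Taking suprema in (2), we find that all $n+1$ divergences are nonnegative for every $P$ and are zero at $P=Q\in\mathcal M$. ∎

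**Remark 5.2 (IPMs and classical divergences).** The objective $E_Q[\gamma]-E_P[\gamma]$ also satisfies (2), so the same proof applies to IPMs. Taking all bounded measurable functions for $\Gamma$ gives the result for classical $f$-divergences. These are Theorems 5.5 and 5.9 of Birmpa and Hall (2026).

**Remark 5.3 (The factorized model class).** The original proof extends a distribution on $\mathcal X_{F_i}$ to $\mathcal X$ by the conditionals of $Q$, and uses that the extension lies in $\mathcal M$. This can fail for $\mathcal M=\mathcal P^G$. For the graph $1\to3\leftarrow2$, the family $F_3$ is the whole vertex set, so every distribution arises as such an extension. The proof above needs only $Q\in\mathcal M$.

### 5.2 Discriminator classes satisfying (S)

Each of the following conditions implies (S) by itself.

**Classes containing a constant.** A constant has oscillation zero. Admissible classes contain the constants by definition. The bounded measurable, Lipschitz, total variation, Dudley and kernel classes considered by Birmpa and Hall all contain $0$.

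**Nested scales.** The original proof deduces $\delta_i\le\delta$ from $L_i\le L$, and so treats the classes as nested: $\Gamma^a\subset\Gamma^b$ for $0<a\le b$. Under this convention, $\gamma\in\Gamma$ implies $t\gamma\in\Gamma$ for $0<t\le1$. Letting $t\to0$ gives (S).

**Some $L_i>L$.** Here (S) follows from (C) alone. By (C), the class $\Gamma_{F_i}$ is nonempty. Since $I_i$ fixes its members, (C) also shows that it is closed under multiplication by $L/L_i<1$. Iterating gives (S).

## 6 Discussion

In the setting of Theorem 5.1 there is no distinction between a subadditive and an additive regime, because both infima are zero. The weights $1/n$ may be replaced by any nonnegative weights. For $\mathcal M=\mathcal P^G$, the factorization of the target serves only to place $Q$ in the model class.

The theorem compares optimal values. It does not bound the global divergence of a given model by that model's local divergences. For example, take two isolated binary vertices, with $Q$ uniform on $\{0,1\}^2$ and $P$ uniform on the diagonal. Both local Kullback–Leibler divergences vanish, while the global one is infinite. Taking $\mathcal M=\{P\}$ shows that the assumption $Q\in\mathcal M$ cannot simply be dropped.

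## Appendix A Supporting material on degenerate classes

One could read the original statement as allowing any nonempty set $\Gamma$, without constants or nested scales. Then $\mathfrak D_f^\Gamma$ can be negative, so it need not be a divergence. For completeness we treat this reading too.

If some $L_i>L$, Theorem 5.1 still applies, by Section 5.2. If all $L_i\le L$, the original proof of equality relies on the inclusions $\Gamma_i\subset\Gamma^L$. The next proposition recovers the entire statement from those inclusions, and its part (a) holds even without them. The two examples then show that every other assertion can fail without them.

Part (a) is the argument of Birmpa and Hall, an instance of the data-processing inequality of Birrell et al. (2022). In part (b), composing with $I_1$ removes the difficulty noted in Remark 5.3.

**Proposition A.1.** *Let $\Gamma$ be any nonempty class satisfying* (C).

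*(a) Inequality* (1) *holds for $\mathcal M=\mathcal P(\mathcal X)$.*

*(b) If $\Gamma_i\subset\Gamma^L$ for all $i$, then* (1) *holds with equality for $\mathcal M=\mathcal P(\mathcal X)$ and for $\mathcal M=\mathcal P^G$.*

*Proof.* Let $K$ be a Markov kernel on $\mathcal X$ that preserves $Q$ and satisfies $K[\Gamma^L]\subset\Gamma_i$. Define $PK$ by $E_{PK}[\gamma]=E_P[K\gamma]$. Jensen's inequality gives $\Lambda_f^P[K\gamma]\le\Lambda_f^{PK}[\gamma]$. Since $E_Q[K\gamma]=E_Q[\gamma]$, it follows that

$$
\mathfrak D_f^{\Gamma^L}(Q\|PK)\le\mathfrak D_f^{\Gamma_i}(Q_{F_i}\|P_{F_i}).
$$

Thus (1) follows by averaging, provided that for each $i$ some such $K$ maps $\mathcal M$ into itself.

For (a), take $K=I_i$. For (b), take $K\gamma=I_i[I_1[\gamma]]$. This kernel maps $\Gamma^L$ into $\Gamma_i$ because $I_1[\Gamma^L]\subset\Gamma_1\subset\Gamma^L$. Vertex $1$ has no parents, so

$$
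PK(dx)=(PI_i)_1(dx_1)\prod_{j>1}Q_{j\mid\mathrm{Pa}(j)}(dx_j),
$$

which lies in $\mathcal P^G$. The reverse inequality is immediate from $\Gamma_i\subset\Gamma^L$. ∎

**Example A.2 (Equality can fail).** Let $n=1$, let $Q$ be uniform on $\{-1,1\}$, and let $\Gamma=\{x\mapsto tx:t\ge1\}$. Here $\mathcal P^G=\mathcal P(\mathcal X)$ and $I_1$ is the identity. Lemma 3.1 gives $\mathfrak D_f^{\Gamma^a}(Q\|P)\ge-a$, with equality when $P$ is the point mass at $1$. For $L=2$ and $L_1=1$, condition (C) holds, but the two sides of (1) are $-2$ and $-1$.

**Example A.3 (The inequality over $\mathcal P^G$ can fail).** Take five vertices, with $\mathrm{Pa}(2)=\mathrm{Pa}(3)=\{1\}$ and $\mathrm{Pa}(4)=\mathrm{Pa}(5)=\{2,3\}$. Let $\mathcal X_1=\mathcal X_2=\mathcal X_3=\{-1,0,1\}$, and let $\mathcal X_4,\mathcal X_5$ be single points. Let $Q$ put mass $1/2$ at the origin and spread the rest uniformly over $Y=\{-1,1\}^3$. Then $Q\in\mathcal P^G$. Take $f(t)=t\log t$, so that $\Lambda_f^P[\gamma]=\log E_P[e^\gamma]$, and set $L=1/200$ and $L_i=L/4$.

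*The class.* For each $s:\{-1,0,1\}\to\{-1,1\}$, put

$$
g_s=b+x_2\big(x_3+s(x_1)\big),\qquad b=6|x_1|-3.
$$

Then $E_Q[g_s]=0$, $|g_s|\le5$, and $g_s\ge1$ on $Y$. Define

$$
\Gamma=\{g_s\}_s\;\cup\;\{4I_j[g_s]\}_{j,s}\;\cup\;\{\gamma:E_Q[\gamma]=0,\ \gamma\ge16\text{ on }Y\}.
$$

Each $I_i$ preserves $Q$-means and constant lower bounds on $Y$. So every member of $\Gamma$ has $Q$-mean zero, and $4I_i[\Gamma]\subset\Gamma_{F_i}$, which is (C).

*The left side of (1).* Under any $R\in\mathcal P^G$, the variables $x_2,x_3$ are independent given $x_1$. Choose $s(x_1)$ with sign opposite to $E_R[x_2\mid x_1]$. Then $E_R[g_s]\le3$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain

$$
\mathfrak D_f^{\Gamma^L}(Q\|R)\ge-\log E_R[e^{Lg_s}]\ge-3L-25L^2=-\tfrac{25}{8}L.
$$

*The right side of (1).* Let $P\in\mathcal P^G$ be uniform on $\{\pm(1,1,1)\}$. No $g_s$ lies in any $\Gamma_{F_i}$, since it depends on all of $x_1,x_2,x_3$. Its conditional expectations are as follows.

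- $I_1[g_s]=I_3[g_s]=b$ depends on $x_1$ and has $P$-mean $3$.
- $I_2[g_s]=b+x_2s(x_1)$ depends on both $x_1$ and $x_2$ and has $P$-mean at least $2$.
- $I_4[g_s]$ and $I_5[g_s]$ equal $3+x_2x_3+\tfrac12\big(s(1)+s(-1)\big)x_2$ on $Y$ and have $P$-mean $4$.

Hence the members of $\Gamma_1,\dots,\Gamma_5$ have $P$-means at least $3L,2L,3L,4L,4L$, respectively. By Lemma 3.1, the right side of (1) is at most $-\tfrac{16}{5}L$. This is less than $-\tfrac{25}{8}L$, so (1) fails.
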